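# Federated Keyword Estimation under Zipf's Law: Tight Local Privacy Bounds for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated topic model FedLDA tries to lower the cost of local differential privacy (LDP) by assuming Zipf's law and by feeding the model of earlier rounds back to the users. We determine how much these two ideas can gain. Each user holds a document of Poisson length with mean $M$, drawn from one topic whose $j$-th most frequent word has probability at most $j^{-\gamma}$, where $\gamma>1$. The collector wants word frequencies to constant relative error down to rank $k$. Put $H=M^{1/\gamma}$ and $\rho=(\gamma-1)/(2\gamma)$. For $\epsilon\le1$ and $k\ge\max\{4,H\}$, the optimal number of users for $r$-round $\epsilon$-LDP protocols is

$$\Theta\Big(\epsilon^{-2}\max\big\{H(k/H)^{(\gamma+1)/(1-\rho^r)},\ (k/H)^{2\gamma}\big\}\Big).$$

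The constants depend on neither $r$ nor the dictionary size. The lower bound lets every user speak in every round, while the matching protocol takes one bit from each user. With unlimited rounds we also find the optimum under $(\epsilon,\delta)$-LDP for every $\delta$. Once $\delta\ge\epsilon^2/k$, letting a $\delta$ fraction of the users publish their documents is optimal up to constants.

## 1 Introduction

A topic in Latent Dirichlet Allocation (LDA) (Blei, Ng, and Jordan 2003) is usually read through its top-ranked words. It therefore matters how far down the ranking an untrusted collector can see.

Wang, Tong, and Shi (2020) proposed FedLDA to train LDA under LDP. Its users pad their updates to a common length and perturb them with the help of the model learned so far. Its analysis invokes Zipf's law to remove the dependence on the dictionary size, and bounds the relative error at rank $k$ by $O(\eta k^2)$, where $\eta$ is the perturbation probability. That analysis does not say how many users are needed to reach rank $k$, or what another round is worth.

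In this paper we answer both questions up to constant factors, for Poisson document lengths, Zipf exponent $\gamma>1$, $\epsilon\le1$ and ranks $k\ge\max\{4,M^{1/\gamma}\}$. These ranks are the words that a typical document contains at most about once. Our contributions are as follows.

- For each $r$, we prove a lower bound for all $r$-round protocols with small $\delta$ and match it with a one-bit protocol. To our knowledge, this is the first polynomial round hierarchy for locally private frequency estimation.
- For $k\le M^{1/(\gamma-1)}$ and $\delta=0$, we show that $\ln\ln(k/M^{1/\gamma})/\ln(1/\rho)\pm O(1)$ rounds are necessary and sufficient to use the optimal order of users.
- With unlimited rounds, we determine the optimum for every $\delta$, including the constant values used in FedLDA.
- We extend the small-$\delta$ bounds to LDA with a fixed number of topics. They cover the corpus word distribution, and each topic when users know their topic assignments.

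We first fix the model and explain where the exponents come from. We then present the protocol, the lower bounds and their consequences, and review related work. All proofs are in the supplementary materials at the end.

## 2 Preliminaries

### Topic Model

Let $\mathcal V$ be a finite dictionary. Let $\mathcal Z_\gamma$ be the set of probability vectors $\phi$ on $\mathcal V$ whose $j$-th largest entry is at most $j^{-\gamma}$ for every $j$. It contains the exact Zipf law under every ranking of the words.

As in the original LDA model, document lengths are Poisson, here with mean $M\ge1$. Until Section 6 there is one topic. Each of the $N$ users thus holds independent counts $X_w\sim\mathrm{Poisson}(M\phi_w)$, $w\in\mathcal V$. We call $M\phi_w$ the *rate* of $w$. Fix an accuracy $\alpha\in(0,1/2)$.

**Definition 1** (Depth). *An estimate $\hat\phi\in\mathbb R^{\mathcal V}$ reaches depth $k$ if, for all $\phi\in\mathcal Z_\gamma$ and all $w\in\mathcal V$,*

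$$\mathbb E|\hat\phi_w-\phi_w|\le\alpha\max\{\phi_w,k^{-\gamma}\}.$$

Under the exact Zipf law, this gives expected relative error $O(\alpha)$ on each of the top $k$ words.

### Local Differential Privacy (LDP)

A protocol draws public randomness and then runs in rounds. In each round, every user may send a message whose law depends on her document and on the transcript so far. Users may keep private state, in which case we take the conditional law of the message. Transcripts range over a countable set.

**Definition 2** ($(\epsilon,\delta)$-LDP). *A protocol is $(\epsilon,\delta)$-LDP if, for any two corpora $D,D'$ that differ in one user's document and any set $E$ of transcripts,*

$$\Pr[E\mid D]\le e^\epsilon\Pr[E\mid D']+\delta.$$

The budget covers the whole document and all rounds. Let $N_r^*$ be the least number of users with which an $r$-round $(\epsilon,\delta)$-LDP protocol reaches depth $k$. The value $r=\infty$ allows any finite number of rounds.

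Table 1: Notation.

| Symbol | Definition | Meaning |
|---|---|---|
| $H$ | $M^{1/\gamma}$ | Order of the number of distinct words in a Zipf document |
| $\lambda$ | $Mk^{-\gamma}$ | Rate at rank $k$ |
| $\rho$ | $(\gamma-1)/(2\gamma)$ | Contraction per round, in $(0,1/2)$ |
| $\beta_r$ | $2(1-\rho)/(1-\rho^r)$ | Decreases from $\beta_1=2$ to $\beta_\infty=1+1/\gamma$ |
| $\Psi_r$ | $\max\{H\lambda^{-\beta_r},\lambda^{-2}\}$ | Cost of depth $k$ |

**Standing assumptions.** All theorems and corollaries assume $\gamma>1$, $0<\epsilon\le1$ and $\max\{4,H\}\le k\le|\mathcal V|$. In particular $\lambda\le1$. Unless stated otherwise, hidden constants and the letter $C$ depend only on $\gamma$ and $\alpha$.

## 3 Overview

We give an informal account of the exponents. If each user summarizes $l$ words in one private bit, the collector can resolve rates down to about $\sqrt{l/(N\epsilon^2)}$. Frequent words occupy most of the $l$ slots, and so they hide the rare ones.

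Suppose all words of rate above $\mu\le1$ have been found and are left out. By Zipf's law, about $H\mu^{2\rho}$ words remain in a document. The resolution after round $t$ therefore obeys

$$\mu_t^2\approx\frac{\max\{1,H\mu_{t-1}^{2\rho}\}}{N\epsilon^2},\qquad \mu_0=1.$$

Solving $\mu_r=\lambda$ gives $N\epsilon^2\approx\Psi_r$.

The main work is to show that no protocol beats this recursion. A protocol might use soft weights, query users repeatedly, or concentrate on part of the dictionary. We handle all such strategies by following a single hidden word through the rounds.

## 4 Design of the Protocol

### Limitation of Prior Mechanisms

Sampling one token per user, as in padding and sampling (Qin et al. 2016), needs order $k^{2\gamma}/\epsilon^2$ users. Aggregating all $M$ tokens (Zhou et al. 2022; Acharya, Liu, and Sun 2023) gives $k^{2\gamma}/(M\epsilon^2)$, up to logarithms. Neither bound uses Zipf's law.

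FedLDA's Random Response with Priori (RRP) does use it, but cannot serve as a private baseline at the reported settings. Suppose a word lies in the deserted set of every topic. RRP outputs this word with probability at least $1-\eta$ when it is the input, and never otherwise. So RRP is $(\epsilon,\delta')$-LDP only if $\delta'\ge1-\eta$, whatever $\epsilon$ is. For the reported values $\eta=0.05$ and $0.4$, this exceeds the claimed $2\delta$ whenever $\delta\le0.1$.

### Shrinking the Padding Length

We use the current model as a deny list (Chadha et al. 2023) and shorten the padding as the list grows. The building block tests all words against one threshold $x\in(0,1]$.

Let $a=\alpha/8$ and $\kappa=(e^\epsilon-1)/(e^\epsilon+1)$. The parameter $K$ equals $1$ until Section 6. Set $M'=\min\{M,a/(Kx)\}$ and $\tau=M'x$. For $0\le t\le r$, set

$$d_t=\frac{1-\rho^t}{1-\rho^r},\qquad \tau_t=8^{r-t}\tau^{d_t},\qquad \zeta_t=\frac{2^{-(r-t)}}{16},\qquad \bar m_t=\frac{5K(M')^{1/\gamma}\tau_t^{2\rho}}{2\rho\,\zeta_t}.$$

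The exponents satisfy

$$d_t-\rho d_{t-1}=\beta_r/2.\tag{1}$$

The padding length $l_t$ is the least odd integer that is at least $K\bar m_{t-1}/a$. Round $t$ uses $n_t=\lceil 2l_t/(\kappa^2a^2\zeta_t\tau_t^2)\rceil$ new users. For odd $l$, let $\chi_l=2^{1-l}\binom{l-1}{(l-1)/2}$, which is at least $(2l)^{-1/2}$.

> **Algorithm 1: Local reporting** (user $i$, round $t$, deny list $S$)
> 1. Keep each token independently with probability $M'/M$.
> 2. Let $U$ be the set of remaining distinct words outside $S$. If $|U|>l_t$, set $U=\emptyset$.
> 3. Pad $U$ to size $l_t$ with distinct dummy words.
> 4. Using public independent uniform signs $\sigma_{i,v}$, compute $b=\operatorname{sign}\sum_{v\in U}\sigma_{i,v}$.
> 5. Send $y_i=b$ with probability $(1+\kappa)/2$, and $y_i=-b$ otherwise.

> **Algorithm 2: Global test** (threshold $x$)
> 1. Start with $S=\emptyset$.
> 2. For $t=1,\dots,r$, skipping rounds with $\tau_t\ge1$:
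>    - collect $n_t$ reports and compute $\hat f_w=(n_t\kappa\chi_{l_t})^{-1}\sum_i y_i\sigma_{i,w}$;
>    - add to $S$ every word with $\hat f_w\ge(1+a)\tau_t$.
> 3. Accept the words in $S$.

The full protocol runs this test in parallel on a geometric grid of thresholds.

### Theoretical Analysis

**Theorem 1.** *For every $r\ge1$, an $r$-round $(\epsilon,0)$-LDP protocol reaches depth $k$ with $O(\Psi_r/\epsilon^2)$ users, each sending one bit in total. For $0<\delta\le1$, a one-round $(0,\delta)$-LDP protocol reaches depth $k$ with $O(1/(\delta\lambda))$ users.*

The first bound gives the independence of the dictionary size that FedLDA aims for, under pure LDP. In the second protocol, each user publishes her document with probability $\delta$.

## 5 Lower Bounds

### Unlimited Rounds

**Theorem 2.** *For every $\delta\in[0,1]$, with $1/0=\infty$,*

$$N_\infty^*=\Omega\big(\min\{\Psi_\infty/\epsilon^2,\ 1/(\delta\lambda)\}\big).$$

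Thus the better of the two protocols in Theorem 1 is optimal when rounds are free.

### Limited Rounds

**Theorem 3.** *For every $r\ge1$ and $\delta\le\epsilon^2/\Psi_r$, we have $N_r^*=\Omega(\Psi_r/\epsilon^2)$.*

The condition on $\delta$ is the usual requirement $\delta=O(1/N)$.

The proof measures the *attention* that a round pays to a word. By orthogonality, a word that is exchangeable with many others receives little attention. If a word has received little attention so far, the collector cannot tell whether it is absent or belongs to the next rarer class. It is then treated like a member of that class, which bounds its attention in the following round. Iterating gives the recursion of Section 3.

## 6 Consequences

### Quantitative Comparison

**Corollary 1.** *If $\delta\le\epsilon^2/\Psi_r$, then $N_r^*=\Theta(\Psi_r/\epsilon^2)$. If $\delta=0$ and $k\le M^{1/(\gamma-1)}$, then*

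$$N_\infty^*=\Theta\Big(\frac{k^{\gamma+1}}{M\epsilon^2}\Big),\qquad \frac{N_r^*}{N_\infty^*}=\Theta\Big((k/H)^{(\gamma+1)\rho^r/(1-\rho^r)}\Big).$$

The ratio is bounded exactly when $\rho^r\ln(k/H)=O(1)$. As $k/H$ grows, this requires and is ensured by $r\ge\ln\ln(k/H)/\ln(1/\rho)-O(1)$.

Table 2: Order of $N\epsilon^2$ for $\gamma=2$, $k=M$ and $\delta=0$. The last four entries are tight.

| One token per user | Padding to $M$ | 1 round | 2 rounds | 3 rounds | Unlimited |
|---|---|---|---|---|---|
| $M^4$ | $M^3$ | $M^{5/2}$ | $M^{21/10}$ | $M^{85/42}$ | $M^2$ |

**Corollary 2.** *For every $\delta$, the bound of Theorem 2 is tight. If $\delta\ge\epsilon^2/k$, then $N_r^*=\Theta(k^\gamma/(\delta M))$ for every $r\ge1$.*

So with $\delta=0.1$, $\epsilon\le1$ and $k\ge10$, neither a prior nor further rounds can save more than a constant factor over publishing a tenth of the documents.

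### Several Topics

**Corollary 3.** *Consider LDA with topics $\phi_1,\dots,\phi_K\in\mathcal Z_\gamma$ and a symmetric Dirichlet prior. Let $\delta\le\epsilon^2/\Psi_r$. With constants that also depend on $K$, $\Theta(\Psi_r/\epsilon^2)$ users are necessary and sufficient in $r$ rounds for each of the following tasks.*

*(a) Reach depth $k$ for the corpus distribution $\bar\phi=K^{-1}\sum_j\phi_j$.*

*(b) Reach depth $k$ for every topic, when users know the topic assignments of their own words.*

*The lower bound in (b) holds even if all topics but one are public.*

The lower bound therefore survives any improvement to the local sampler of FedLDA, since it holds when users are given the true assignments.

## 7 Related Work

**Private Topic Models.** Park et al. (2016) train LDA with a trusted curator. Zhao et al. (2019) and Wang, Tong, and Shi (2020) give locally private algorithms, without lower bounds.

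**Frequency Estimation.** Bassily and Smith (2015) give optimal bounds for one item per user. Our randomizer combines the padding of Qin et al. (2016) with random signs, as used by Zhou et al. (2022). For many samples per user, Acharya, Liu, and Sun (2023) find the worst-case total variation rate, which a non-interactive protocol attains when $\epsilon<1$. Kent, Berrett, and Yu (2024) treat further user-level problems.

The closest work is Chadha et al. (2023). They use deny lists and observe experimentally that a second run with a deny list helps. Our results give the optimal gain from this idea for every number of rounds, and show that no other use of interaction gains more. Zipf-type structure has also been exploited under communication limits (Chen, Kairouz, and Özgür 2021) and in central privacy (Dick, Joseph, and Raman 2026).

**Interaction in LDP.** Round separations are known for pointer chasing (Joseph, Mao, and Roth 2020) and hypothesis selection (Gopi et al. 2020). For sparse mean estimation, interaction saves a logarithmic factor (Acharya et al. 2022).

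We use the Hellinger decomposition of Jayram (2009) and Braverman et al. (2016), which was applied to LDP by Duchi and Rogers (2019) and Joseph et al. (2019). Bounding information by orthogonality follows Acharya et al. (2020). Our geometric sequence of alternatives resembles those in batched bandits (Gao et al. 2019). The new step is to transfer an attention bound from one frequency class to the next.

## 8 Conclusion

Under Zipf's law, feeding the current model back to the users can save a polynomial factor in their number. We have determined this saving for every number of rounds when $\epsilon\le1$ and $\delta$ is small. We have not treated $\gamma=1$, large $\epsilon$, intermediate $\delta$ with few rounds, or the extra cost of inferring topic assignments.

## References

Acharya, J.; Canonne, C.; Sun, Z.; and Tyagi, H. 2020. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.

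Acharya, J.; Canonne, C.; Sun, Z.; and Tyagi, H. 2022. The role of interactivity in structured estimation. In *COLT*.

Acharya, J.; Liu, Y.; and Sun, Z. 2023. Discrete distribution estimation under user-level local differential privacy. In *AISTATS*.

Bassily, R., and Smith, A. 2015. Local, private, efficient protocols for succinct histograms. In *STOC*.

Blei, D.; Ng, A.; and Jordan, M. 2003. Latent Dirichlet allocation. *JMLR* 3.

Braverman, M.; Garg, A.; Ma, T.; Nguyen, H.; and Woodruff, D. 2016. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*. arXiv:1506.07216.

Chadha, K., et al. 2023. Differentially private heavy hitter detection using federated analytics. arXiv:2307.11749.

Chen, W.-N.; Kairouz, P.; and Özgür, A. 2021. Pointwise bounds for distribution estimation under communication constraints. In *NeurIPS*.

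Dick, T.; Joseph, M.; and Raman, V. 2026. Missing mass for differentially private domain discovery. arXiv:2603.14016.

Duchi, J., and Rogers, R. 2019. Lower bounds for locally private estimation via communication complexity. In *COLT*.

Gao, Z.; Han, Y.; Ren, Z.; and Zhou, Z. 2019. Batched multi-armed bandits problem. In *NeurIPS*.

Gopi, S., et al. 2020. Locally private hypothesis selection. In *COLT*.

Jayram, T. S. 2009. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*.

Joseph, M.; Mao, J.; Neel, S.; and Roth, A. 2019. The role of interactivity in local differential privacy. In *FOCS*.

Joseph, M.; Mao, J.; and Roth, A. 2020. Exponential separations in local differential privacy. In *SODA*.

Kent, A.; Berrett, T.; and Yu, Y. 2024. Rate optimality and phase transition for user-level local differential privacy. arXiv:2405.11923.

Park, M.; Foulds, J.; Chaudhuri, K.; and Welling, M. 2016. Private topic modeling. arXiv:1609.04120.

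Qin, Z., et al. 2016. Heavy hitter estimation over set-valued data with local differential privacy. In *CCS*.

Wang, Y.; Tong, Y.; and Shi, D. 2020. Federated latent Dirichlet allocation: A local differential privacy based framework. In *AAAI*.

Zhao, F.; Ren, X.; Yang, S.; and Yang, X. 2019. On privacy protection of latent Dirichlet allocation model training. In *IJCAI*.

Zhou, M.; Wang, T.; Chan, T.-H. H.; Fanti, G.; and Shi, E. 2022. Locally differentially private sparse vector aggregation. In *IEEE S&P*.

# Supplementary Materials

## A Proof of Theorem 1

Each user sends one bit through randomized response, so the protocol is $(\epsilon,0)$-LDP.

We prove accuracy for i.i.d. documents under two weaker conditions, which Corollary 3 will need. In this section, constants may depend on $K$.

- **(A1)** Given random rates $\Lambda_w$, the counts are independent Poisson variables. The rates satisfy $\mathbb E\Lambda_w=M\phi_w$ and $\Lambda_w\le KM\phi_w$.
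- **(A2)** $\phi\in[0,1]^{\mathcal V}$, and $\sum_w\min\{\phi_w,y\}\le Ky^{2\rho}/(2\rho)$ for all $y>0$.

A single topic in $\mathcal Z_\gamma$ satisfies both with $K=1$, since $\int_0^\infty\min\{z^{-\gamma},y\}\,dz=y^{2\rho}/(2\rho)$.

Write $\Psi_r(k)$ to show the dependence on $k$, and put $\Psi_r(k)=k$ for $1\le k<H$. This is a continuous piecewise power function with exponents in $[1,2\gamma]$. Hence $\Psi_r(k)/k$ is nondecreasing and at least $1$, and $\Psi_r(sk)\le s^{2\gamma}\Psi_r(k)$ for $s\ge1$.

**Lemma 1.** *Algorithm 2 uses $O(\Psi_r(x^{-1/\gamma})/\epsilon^2)$ users. A word with $\phi_w\le x$ is accepted with probability at most $1/8$. A word with $\phi_w\ge(1+5a)x$ is accepted with probability at least $7/8$.*

*Proof.* Let $f_w$ be the probability that $w$ occurs in a thinned document. By (A1) and the concavity of $1-e^{-z}$,

$$\big(1-e^{-KM'\phi_w}\big)/K\le f_w\le M'\phi_w.\tag{2}$$

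In particular, given $\Lambda$, the word $w$ occurs with probability at most $Kf_w$. By (A2),

$$\sum_w\min\{f_w,y\}\le K(M')^{1/\gamma}y^{2\rho}/(2\rho).\tag{3}$$

Let $S_t$ be the deny list after round $t$, and let $m_t=\sum_{w\notin S_t}f_w$. Let $G_t$ be the event that $m_s\le\bar m_s$ for all $s\le t$. If $\tau_t\ge1$, then (3) gives $m_t\le\bar m_t$ surely. This covers $t=0$ and all skipped rounds.

*One round.* Condition on the past, and let $w\notin S_{t-1}$. Averaging over the signs and the randomized response gives $\mathbb E[y_i\sigma_{i,w}\mid U]=\kappa\chi_{l_t}\mathbf 1\{w\in U\}$. So $\hat f_w$ has mean $f'_w=\Pr[w\in U]\le f_w$, and its variance is at most $a^2\zeta_t\tau_t^2$.

Given $\Lambda$, the number of other words outside $S_{t-1}$ is independent of whether $w$ occurs, and has mean at most $Km_{t-1}$. On $G_{t-1}$, Markov's inequality shows that it reaches $l_t$ with probability at most $a$. Therefore $f'_w\ge(1-a)f_w$ on $G_{t-1}$.

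*The deny list.* Work on $G_{t-1}$, and suppose $f_w\ge5\tau_t$. Missing $w$ requires a deviation of at least $f_w/2$. By Chebyshev's inequality, this has probability at most $\tau_t/f_w$. So every word contributes at most $5\min\{f_w,\tau_t\}$ to the conditional mean of $m_t$. By (3) and Markov's inequality, $\Pr[G_{t-1}\setminus G_t]\le\zeta_t$.

*Errors.* If $\phi_w\le x$, then $f'_w\le\tau\le\tau_t$. Round $t$ thus accepts $w$ with probability at most $\zeta_t$, and $\sum_t\zeta_t\le1/8$.

If $\phi_w\ge(1+5a)x$, then (2) and $K\tau\le a$ give $f_w\ge(1+5a)(1-a)\tau$. On $G_{r-1}$, unless $w$ is already accepted, its mean in round $r$ is at least $(1+5a)(1-a)^2\tau\ge(1+2a)\tau$. Here we used $a\le1/10$. Since $\tau_r=\tau$, the word is missed with probability at most $\sum_{t<r}\zeta_t+\zeta_r\le1/8$.

*Users.* By (1) and $\rho<1/2$,

$$\tau_{t-1}^{2\rho}/\tau_t^2\le 8^{1-(r-t)}\tau^{-\beta_r}.$$

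Also $\tau_t\ge8^{r-t}\tau$. In a round that is not skipped, it follows that

$$n_t\epsilon^2\le C\,\frac{4^{r-t}(M')^{1/\gamma}\tau_{t-1}^{2\rho}+2^{r-t}}{\tau_t^2}\le C\,2^{-(r-t)}\big((M')^{1/\gamma}\tau^{-\beta_r}+\tau^{-2}\big).$$

Sum over $t$. If $M'=M$, the sum is $O(\Psi_r(x^{-1/\gamma}))$. Otherwise $\tau=a/K$ and $M'\le1/x$, so the sum is $O(x^{-1/\gamma})$, which also suffices. ∎

**From tests to estimates.** Consider all thresholds $x_j=ak^{-\gamma}(1+a)^j\le1$ with $j\ge0$. For each, take a majority vote over $O(j+1)$ independent copies of Algorithm 2. This reduces both error probabilities to $a4^{-j}$. All copies run in parallel on disjoint users. Their total number is at most

$$C\epsilon^{-2}\,\Psi_r(a^{-1/\gamma}k)\sum_{j\ge0}(j+1)(1+a)^{-j/\gamma}=O(\Psi_r/\epsilon^2).$$

Let $\hat\phi_w$ be the largest $x_j$ whose vote accepts $w$, or $0$ if there is none. An overestimate requires a false acceptance, so

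$$\mathbb E(\hat\phi_w-\phi_w)_+\le\sum_j a4^{-j}x_j\le ak^{-\gamma}.$$

If $\phi_w<(1+5a)x_0$, the underestimate is at most $2ak^{-\gamma}$. Otherwise, take the largest $j$ with $(1+5a)x_j\le\phi_w$. Then $x_j\ge(1-6a)\phi_w$, and its vote fails with probability at most $a$. Hence $\mathbb E(\phi_w-\hat\phi_w)_+\le7a\phi_w$. In both cases the total error is at most $8a\max\{\phi_w,k^{-\gamma}\}$, as required.

**Publishing.** Each user sends her document with probability $\delta$, and a blank otherwise. Let $\hat\phi_w$ be the published count of $w$ divided by $N\delta M$. For one topic and $\mu=M\phi_w$, the estimate $M\hat\phi_w$ has mean $\mu$ and variance at most $(\mu+\mu^2)/(N\delta)$. If $N\ge2/(\alpha^2\delta\lambda)$, this is at most $\alpha^2\max\{\mu,\lambda\}^2$. ∎

## B Tools for the Lower Bounds

Write $h^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$, so that $\mathrm{TV}\le h$. Let $P_{\mathcal D}$ be the transcript law when all documents are drawn independently from $\mathcal D$.

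The probability of a $t$-round transcript is the probability of its public randomness times $\prod_iq_{i,t}(x_i)$. Here $q_{i,t}(x)$ is the likelihood of the messages of user $i$ when she holds $x$. This factorization and Definition 2 remain valid if the protocol is stopped early by a rule that depends on the transcript.

We use one published result, which needs only this factorization.

**Lemma 2** (Braverman et al. 2016, Lemma 2, from Jayram 2009). *Let $P^{(i)}$ be the transcript law when user $i$ draws from $\mathcal D'$ and all others draw from $\mathcal D$. Then $h^2(P_{\mathcal D},P_{\mathcal D'})\le C\sum_ih^2(P_{\mathcal D},P^{(i)})$, with $C$ absolute.*

Let $\varnothing$ be the empty document. Define $g_{i,t}(x)$ as $q_{i,t}(x)/q_{i,t}(\varnothing)$ clipped to $[e^{-\epsilon},e^\epsilon]$, and as $1$ if the denominator vanishes. This function of $x$ is determined by the transcript. Write $g_i$ for the function at the last round executed.

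Let $\mathbb E^{i}$ denote expectation over transcripts when user $i$ holds $\varnothing$ and the others draw from $\mathcal D$. For a function $F$ of the transcript with $0\le F\le F_{\max}$, applying privacy to its level sets gives

$$\mathbb E^iF\le e\,\mathbb E_{P_{\mathcal D}}F+\delta F_{\max}.\tag{4}$$

**Lemma 3.** *If $\mathrm{TV}(\mathcal D,\mathcal D')\le\nu$, then*

$$h^2(P_{\mathcal D},P_{\mathcal D'})\le C\sum_i\mathbb E^i\big[(\mathbb E_{\mathcal D}g_i-\mathbb E_{\mathcal D'}g_i)^2\big]+CN\delta\nu.$$

*In particular, $h^2(P_{\mathcal D},P_{\mathcal D'})\le CN(\epsilon^2\nu^2+\delta\nu)$.*

*Proof.* By Lemma 2 it suffices to treat one user $i$. Let $R(y\mid x)$ be the probability of transcript $y$ when she holds $x$ and the others draw from $\mathcal D$. Write $R_0(y)=R(y\mid\varnothing)$ and

$$R(y\mid x)=R_0(y)g_i(x)+Z(y\mid x).$$

By privacy, clipping from above and from below each changes mass at most $\delta$. Hence $\sum_y|Z(y\mid x)|\le2\delta$.

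Let $P$ and $P'$ be the averages of $R$ under $\mathcal D$ and $\mathcal D'$. Put $\Delta_y=\mathbb E_{\mathcal D}g_i-\mathbb E_{\mathcal D'}g_i$. Then

$$P(y)-P'(y)=R_0(y)\Delta_y+z_y,\qquad|\Delta_y|\le3\epsilon\nu,\qquad\sum_y|z_y|\le4\delta\nu.$$

Each term of $h^2(P,P')$ is at most $|P(y)-P'(y)|$, and also at most $(P(y)-P'(y))^2/P(y)$ when $P(y)>0$.

Let $Y=\{y:P(y)<R_0(y)/6\}$. Privacy gives $R_0(Y)\le eP(Y)+\delta$, and so $R_0(Y)\le2\delta$. For $y\in Y$, the term is at most $3\nu R_0(y)+|z_y|$.

For $y\notin Y$, the term is at most $2|z_y|$ if $|z_y|\ge R_0(y)|\Delta_y|$. Otherwise it is at most $24R_0(y)\Delta_y^2$. Summing gives

$$h^2(P,P')\le24\sum_yR_0(y)\Delta_y^2+14\delta\nu.\qquad∎$$

Now let the counts be independent Poisson variables, and let $g$ map documents to $[e^{-\epsilon},e^\epsilon]$. For a word $v$, let $\bar g_v(n)$ be the mean of $g$ when $X_v$ is fixed to $n$. Define

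$$W_{v,\mu}(g)=\sum_{n\ge1}\frac{\mu^{n-1}}{n!}\big(\bar g_v(n)-\bar g_v(0)\big)^2.$$

This quantity is nondecreasing in $\mu$. It depends on the rates of the other words, but not on the rate of $v$.

**Lemma 4.** *Let $0<\mu\le1$.*

*(a) $W_{v,\mu}(g)\le10\epsilon^2$.*

*(b) Raising the rate of $v$ from $0$ to $\nu\le\mu$ changes $\mathbb Eg$ by at most $\nu\sqrt{W_{v,\mu}(g)}$.*

*(c) If every word in a set $I$ has rate $\mu$, then $\sum_{v\in I}W_{v,\mu}(g)\le11\epsilon^2/\mu$.*

*Proof.* For (a), $W_{v,\mu}(g)\le(e-1)(e^\epsilon-e^{-\epsilon})^2\le10\epsilon^2$.

For (b), the change is $e^{-\nu}\sum_{n\ge1}\frac{\nu^n}{n!}(\bar g_v(n)-\bar g_v(0))$. By Cauchy–Schwarz, its square is at most $e^{-2\nu}(e^\nu-1)\nu W_{v,\nu}(g)\le\nu^2W_{v,\mu}(g)$.

For (c), the variables $\bar g_v(X_v)-\mathbb Eg$ are projections of $g$ onto mutually orthogonal subspaces. Their variances therefore sum to at most $\operatorname{Var}g\le\sinh^2\epsilon$. Write each variance as half the mean squared difference of two independent copies, and keep only the pairs in which one count is zero. This shows that it is at least $e^{-2\mu}\mu W_{v,\mu}(g)$. Finally, $e^2\sinh^2\epsilon\le11\epsilon^2$. ∎

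## C The Hard Instance

Put $c=(1-2^{1-\gamma})/4$. For integers $s\ge0$, put

$$p_s=(k2^{-s})^{-\gamma},\qquad L_s=\lfloor ck2^{-s}\rfloor.$$

Fix a word $u$. A random *configuration* $\omega$ consists of a uniformly chosen word $w\ne u$, together with uniformly chosen disjoint sets of $L_0,L_1,\dots$ words from $\mathcal V\setminus\{u,w\}$. These sets fit because $\sum_sL_s\le k/2\le|\mathcal V|-2$.

The vector $\phi^0$ gives probability $p_s$ to each word of the $s$-th set, and the remaining mass to $u$. The vector $\phi^1$ is obtained by moving mass $p_0=k^{-\gamma}$ from $u$ to $w$.

Both vectors lie in $\mathcal Z_\gamma$. To see this, note that the sets have total mass at most $c/(1-2^{1-\gamma})=1/4$. Thus $\phi^0_u\ge3/4$ and $\phi^1_u\ge1/2$, while all other entries are at most $1/4$. If $s=0$ or $L_s\ge1$, then $k2^{-s}\ge4$. The number of words of probability at least $p_s$ is then at most $2ck2^{-s}+2\le k2^{-s}=p_s^{-1/\gamma}$, which is the required condition.

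For fixed $\omega$, let $P_\mu$ be the transcript law when $w$ has rate $\mu$ and all other words have the rates $M\phi^0$. Write $\mathbb E_\mu$ for the corresponding expectation. Let $P^*$ be the transcript law under $\phi^1$, and put $B=N\epsilon^2$. The document laws behind $P_0$ and $P_\mu$ are at total variation distance at most $\mu$.

**Exchangeability.** Call $\mu=Mp_s=\lambda2^{\gamma s}$ a *grid rate*, and suppose $\mu\le1$. When $w$ has this rate, it is one of $L_s+1\ge cH\mu^{-1/\gamma}$ words other than $u$ with rate $\mu$. Given the full rate vector, $w$ is uniform among them. This remains true given the transcript, whose law depends only on the rate vector. By Lemma 4(c), for any function $g$ with values in $[e^{-\epsilon},e^\epsilon]$ that is determined by the transcript,

$$\mathbb E_\omega\mathbb E_\mu W_{w,\mu}(g)\le\frac{C\epsilon^2}{H\mu^{2\rho}}.\tag{5}$$

**Reduction to testing.** Suppose the protocol reaches depth $k$. The expected errors at $w$ under $\phi^0$ and $\phi^1$ sum to at most $2\alpha p_0$. They also sum to at least $p_0(1-\mathrm{TV}(P_0,P^*))$. Hence $\mathrm{TV}(P_0,P^*)\ge1-2\alpha$.

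The documents behind $P_\lambda$ and $P^*$ differ only in the rate of $u$. This rate is $\mu_u\ge3M/4$ in the first case and $\mu_u-\lambda$ in the second. The KL divergence of the second law from the first is at most $\lambda^2/\mu_u$. By Pinsker's inequality, their total variation distance is at most $\lambda/\sqrt M$.

Now apply Lemma 3, and use $\Psi_r\le H\lambda^{-2}\le M\lambda^{-2}$. For every $r\le\infty$ we obtain

$$1-2\alpha\le\mathbb E_\omega\mathrm{TV}(P_0,P_\lambda)+C\sqrt{B/\Psi_r+N\delta\lambda}.\tag{6}$$

## D Proof of Theorem 2

The last statement of Lemma 3 gives $h^2(P_0,P_\lambda)\le C(B\lambda^2+N\delta\lambda)$.

For a second bound, apply Lemma 3 with $\mathcal D$ giving $w$ rate $\lambda$ and $\mathcal D'$ giving it rate $0$. Lemma 4(a,b) and (4) yield

$$h^2(P_\lambda,P_0)\le C\lambda^2\sum_i\mathbb E_\lambda W_{w,\lambda}(g_i)+CN\delta\lambda.$$

By (5), the average of this over $\omega$ is at most $C(B\lambda^{\beta_\infty}/H+N\delta\lambda)$.

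Taking the better of the two bounds gives $\mathbb E_\omega h^2(P_0,P_\lambda)\le C(B/\Psi_\infty+N\delta\lambda)$. Inserting this in (6) shows that $B/\Psi_\infty+N\delta\lambda=\Omega(1)$. ∎

## E Proof of Theorem 3

If $\Psi_r\le64\Psi_\infty$, the claim follows from Theorem 2, because $1/(\delta\lambda)\ge\Psi_r/\epsilon^2$. We may therefore assume

$$\Psi_r=H\lambda^{-\beta_r},\qquad\lambda^{-(\beta_r-\beta_\infty)}>64.$$

Suppose a protocol reaches depth $k$ with $N\le\xi^3\Psi_r/\epsilon^2$ users, where $\xi\in(0,1)$. Then $B\le\xi^3\Psi_r$ and $N\delta\le\xi^3$. We show that $\xi$ cannot be small.

**Step 1: a ladder of rates.** For $0\le t\le r$, put $\tilde\mu_t=8^{-(r-t)}\lambda^{d_t}$. For $t<r$,

$$d_{t+1}-d_t=\frac{\rho^t(1-\rho)}{1-\rho^r}\ge\frac{\beta_r-\beta_\infty}{2}.$$

So $\tilde\mu_t$ decreases from $8^{-r}$ to $\lambda$. Let $\mu_t$ be the largest grid rate not exceeding $\tilde\mu_t$. Then

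$$8^{-r}\ge\mu_0\ge\dots\ge\mu_r=\lambda,\qquad\mu_t>2^{-\gamma}\tilde\mu_t.$$

By (1) and $\rho<1/2$,

$$\mu_{t+1}^2/\mu_t^{2\rho}\le C\,8^{-(r-t)}\lambda^{\beta_r}.\tag{7}$$

For $1\le t\le r$, set $b_t=\xi^24^{-(r-t)}/\mu_t^2$. Since $\mu_t$ is nonincreasing, $\sum_{s\le t}b_s\le2b_t$.

**Step 2: attention.** Fix the transcript before round $t$. Let $Q_{i,t}(y)$ be the probability that user $i$ would now send $y$ if she held $\varnothing$. Let $g_{i,t}^y$ be the function $g_{i,t}$ that results from this message. Define

$$A_{i,t}=\sum_yQ_{i,t}(y)\,W_{w,\mu_{t-1}}(g_{i,t}^y),\qquad A_t=\sum_iA_{i,t}.$$

The attention $A_t$ is determined by $\omega$ and the first $t-1$ rounds. Its definition does not involve the rate of $w$.

Neither $Q_{i,t}$ nor $g_{i,t}^y$ depends on $\omega$. Lemma 4(c) can thus be averaged over $y$, and the argument for (5) gives

$$\mathbb E_\omega\mathbb E_{\mu_t}A_{t+1}\le\frac{CB}{H\mu_t^{2\rho}}.$$

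By Markov's inequality and (7), for $0\le t<r$,

$$\mathbb E_\omega P_{\mu_t}[A_{t+1}>b_{t+1}]\le\frac{CB\,4^{r-t}\mu_{t+1}^2}{\xi^2H\mu_t^{2\rho}}\le C\xi\,2^{-(r-t)}.\tag{8}$$

**Step 3: little attention hides the word.** Fix $\omega$. Let $T\in\{0,\dots,r\}$ be the largest $t$ such that $A_s\le b_s$ for all $s\le t$. Whether $T\ge s$ is known before round $s$. Let $P_\mu^{[t]}$ be the transcript law when the protocol is stopped after round $\min\{T,t\}$.

For $t\ge1$, apply Lemma 3 to this stopped protocol. Let $\mathcal D$ give $w$ rate $0$ and let $\mathcal D'$ give it rate $\mu_t$. Since $\mu_t\le\mu_{s-1}$ for $s\le t$, we have

$$
\begin{aligned}
\mathbb E^i\big[(\mathbb E_{\mathcal D}g_i-\mathbb E_{\mathcal D'}g_i)^2\big]
&\le\mu_t^2\,\mathbb E^i\sum_{s\le\min\{T,t\}}W_{w,\mu_{s-1}}(g_{i,s})\\
&=\mu_t^2\,\mathbb E^i\sum_{s\le\min\{T,t\}}A_{i,s}\\
&\le\mu_t^2\Big(e\,\mathbb E_0\sum_{s\le\min\{T,t\}}A_{i,s}+10t\delta\Big).
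\end{aligned}
$$

The first line is Lemma 4(b); if $T=0$, then $g_i=1$ and both sides vanish. The second line holds because user $i$ sends messages according to $Q_{i,s}$ under $\mathbb E^i$. The third line follows from (4) and Lemma 4(a).

Sum over $i$. By the definition of $T$, the attention terms add up to at most $2b_t$. Moreover $t\mu_t\le r8^{-r}\le1$. Hence

$$h^2\big(P_0^{[t]},P_{\mu_t}^{[t]}\big)\le C(\mu_t^2b_t+N\delta\mu_t)\le C\xi^24^{-(r-t)}.$$

It follows that

$$\mathrm{TV}\big(P_0^{[t]},P_{\mu_t}^{[t]}\big)\le C\xi\,2^{-(r-t)}.\tag{9}$$

This also holds for $t=0$, where the two laws coincide.

**Step 4: descending the ladder.** For $t<r$, the event $\{T=t\}$ is determined by the transcript stopped after round $\min\{T,t\}$. It implies $A_{t+1}>b_{t+1}$. Using (9) to replace $P_0$ by $P_{\mu_t}$, and then (8), we get

$$\mathbb E_\omega P_0[T=t]\le C\xi\,2^{-(r-t)}.$$

Summing over $t$ gives $\mathbb E_\omega P_0[T<r]\le C\xi$.

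For any event $E$, the event $E\cap\{T=r\}$ is determined by the transcript stopped at $T$. So (9) with $t=r$ gives

$$P_0[E]\le P_\lambda[E]+P_0[T<r]+C\xi.$$

Therefore $\mathbb E_\omega\mathrm{TV}(P_0,P_\lambda)\le C\xi$. Inequality (6) now yields $1-2\alpha\le C\xi$, with $C$ independent of $r$. ∎

## F Proofs of the Corollaries

**Corollary 1.** The first statement combines Theorems 1 and 3. For $r=\infty$, use Theorem 2, and use Theorem 1 with $r$ so large that $\Psi_r\le2\Psi_\infty$. The condition $k\le M^{1/(\gamma-1)}$ is equivalent to $H\lambda^{-\beta_\infty}\ge\lambda^{-2}$. In that range,

$$\Psi_\infty=k^{\gamma+1}/M,\qquad\Psi_r/\Psi_\infty=\lambda^{-(\beta_r-\beta_\infty)}.$$

Substituting $\lambda=(H/k)^\gamma$ gives the stated ratio. ∎

**Corollary 2.** Tightness follows from the two protocols of Theorem 1. If $\delta\ge\epsilon^2/k$, then

$$\frac1{\delta\lambda}\le\frac{k}{\epsilon^2\lambda}=\frac{H\lambda^{-\beta_\infty}}{\epsilon^2}\le\frac{\Psi_\infty}{\epsilon^2}.$$

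So Theorem 2 gives $\Omega(1/(\delta\lambda))$, and publishing attains this in one round. ∎

**Corollary 3.** Let $\theta$ be the topic proportions of a document, so that $\mathbb E\theta_j=1/K$.

For the upper bound in (a), the rates $\Lambda_w=M\sum_j\theta_j\phi_{j,w}$ satisfy (A1) for $\bar\phi$. Condition (A2) holds because $\min\{\bar\phi_w,y\}\le\sum_j\min\{\phi_{j,w},y\}$. Section A then applies.

For the upper bound in (b), the tokens of topic $j$ satisfy (A1) and (A2) for the vector $\phi_j/K$. Estimate this vector to depth $K^{1/\gamma}k$ and multiply by $K$. Use a separate group of users for each topic.

For the lower bound in (a), take identical topics. For (b), fix public topics $\phi_2,\dots,\phi_K$. A user holding a one-topic document from $\phi_1$ draws $\theta$ and keeps each token with probability $\theta_1$. For each $j\ge2$, she adds $\mathrm{Poisson}(M\theta_j)$ tokens drawn from $\phi_j$. The result is exactly an LDA document with known assignments. This local preprocessing preserves privacy and the number of rounds, so Theorem 3 applies. ∎
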